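# A short convergence proof for the filter-based stochastic algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the main theorem of Macêdo, Karas, Costa and Rocha on the Filter-based Stochastic Algorithm (FbSA). The theorem assumes that the conditional densities of a subsequence of the best points have an almost everywhere positive infimum. Our proof uses one expectation and one inequality for a penalty function. As in the original proof, convergence of the points is understood under the condition of finitely many filter updates, and an example shows that it is false without this condition. The proof also reveals that the density hypothesis gives this condition probability zero. We therefore add a nondegenerate version whose sampling hypothesis concerns the trial points. It requires a bounded, lower semicontinuous objective and constraint violation, and that the nearly feasible, nearly optimal points have positive measure.

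**Keywords** Global optimization · Filter method · Random search · Almost sure convergence

## 1 Introduction

The purpose of this paper is to simplify the convergence analysis of the FbSA, which Macêdo, Karas, Costa and Rocha [5] designed for the problem

$$\begin{array}{ll}\text{minimize} & f(x)\\ \text{subject to} & c_i(x)\le 0,\ i\in\mathcal I\\ & c_i(x)=0,\ i\in\mathcal E\\ & x\in\mathcal D.\end{array}\tag{1}$$

Here $\mathcal D\subset\mathbb R^n$ is a compact box, and the functions are real-valued and possibly discontinuous. We write $x^*$ for a global minimizer of (1) and set $f^*=f(x^*)$.

Filters were introduced by Fletcher and Leyffer [3] to accept or reject points by comparing both their objective values and their constraint violations. The FbSA uses the slanting filter of Chin and Fletcher [1], in the framework of Karas, Oening and Ribeiro [4]. For another class of stochastic filter methods, Price, Reale and Robertson [7] proved almost sure convergence results for essential global minimizers.

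The classical analysis of random search first shows that the samples reach the nearly optimal points, and then uses monotonicity of the best value [9]. The first step is a Borel–Cantelli argument, which can also show that the samples are dense [6, Sect. 2.2]. Regis [8] gave a sufficient condition in terms of the infimum of the conditional densities. To pass from values to points, one usually assumes a separation condition, as in the recent work [10]:

$$\inf\{f(x): x\in\mathcal D,\ \|x-x^*\|\ge\varepsilon\}>f^*\quad\text{for all }\varepsilon>0.\tag{2}$$

The main theorem on the FbSA is [5, Thm. 2], and the only earlier proof we know is the original one, which follows [8]. It establishes two preliminary probability bounds, estimates a product of conditional probabilities, deduces convergence in probability, and extracts an almost surely convergent subsequence. It then infers (2) from the uniqueness of $x^*$. This last inference is not valid: consider minimizing $x$ over $[-1,1]$ subject to $x\ge0$.

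In this paper, a single classical Borel–Cantelli step replaces all the probabilistic estimates. Condition (2) is replaced by a new argument, based on a median of a penalty function. No result of [4] or [5] is invoked, and several hypotheses of [5] turn out to be unnecessary.

Section 2 contains the algorithm and the whole proof, followed by an explanation of why the density hypothesis is degenerate. Section 3, which the proof does not need, removes the degeneracy under additional regularity assumptions. Section 4 gives two counterexamples, and Section 5 concludes.

## 2 General filter-based stochastic algorithm

We first recall the algorithm and then prove its convergence theorem.

### 2.1 The algorithm

Let $h(x)$ be a norm of the vector with components $\max\{0,c_i(x)\}$, $i\in\mathcal I$, and $c_i(x)$, $i\in\mathcal E$. Thus $x\in\mathcal D$ is feasible exactly when $h(x)=0$. Fix $\alpha\in(0,1)$ and $\varepsilon_h>0$, and define

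$$\varphi=f+\alpha h,\qquad R(z)=\{x\in\mathcal D:\ \varphi(x)\ge f(z)\ \text{ and }\ h(x)\ge(1-\alpha)h(z)\}.$$

The following is [5, Alg. 1], with the filter recorded as a set of points instead of pairs $(f,h)$.

**Algorithm 1 - FbSA**

Generate $X_0\in\mathcal D$, and set $X_0^*=X_0$ and $F_0=\emptyset$. For $k=1,2,\dots$:

1. Set $\bar F_{k-1}=F_{k-1}\cup\{X^*_{k-1}\}$. A point is *forbidden* if it lies in $R(z)$ for some $z\in\bar F_{k-1}$.
2. Generate a random point $X_k\in\mathcal D$ that is not forbidden.
3. *Filter update.* If $f(X_k)\le f(X^*_{k-1})$, set $F_k=F_{k-1}$. Otherwise set $F_k=\bar F_{k-1}$ ($h$-iteration).
4. *Best point update.* If $h(X_k)<h(X^*_{k-1})+\varepsilon_h$, set $X_k^*=X_k$ (successful iteration). Otherwise set $X_k^*=X^*_{k-1}$.

Let $\mathcal K_a$ be the set of $h$-iterations. Let $\mathcal H_k$ be the $\sigma$-algebra generated by the random elements drawn up to iteration $k$, denoted $\sigma(\mathcal O_k)$ in [5]. As there, the run is infinite, and $X_k$ and $X_k^*$ are $\mathcal H_k$-measurable.

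The property of the filter that we need is

$$y\in\mathcal D\setminus R(z)\ \text{ and }\ f(y)\le f(z)\quad\Longrightarrow\quad\varphi(y)<\varphi(z).\tag{3}$$

Indeed, $y\notin R(z)$ gives either $\varphi(y)<f(z)\le\varphi(z)$ or $h(y)<h(z)$. In the second case, add $\alpha h(y)<\alpha h(z)$ to $f(y)\le f(z)$.

### 2.2 Global convergence

Let $\mu$ be Lebesgue measure. The hypotheses of [5] are as follows.

**H1** *Problem (1) has a global minimizer $x^*$ at which $f$ is continuous, and $f$ and all $c_i$ are Lebesgue measurable.*

**H2** *The set $T_{\rho,\varepsilon}=\{x\in\mathcal D: h(x)\le\rho,\ f(x)<f^*+\varepsilon\}$ has positive measure for all $\rho,\varepsilon>0$.*

**H3** *$\inf_{z\in\mathcal D}\mu(B(z,\delta)\cap\mathcal D)>0$ for all $\delta>0$.*

Hypothesis H2 is not needed in this section. Our only probabilistic tool is one half of Lévy's conditional Borel–Cantelli lemma [2, Thm. 4.3.4]. We include a standard proof.

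**Lemma 1** *Let $Z_k$ be $\mathcal H_k$-measurable random vectors, $A$ a Borel set, and $p_k=P(Z_k\in A\mid\mathcal H_{k-1})$. If $\sum_k p_k=\infty$ almost surely, then almost surely $Z_k\in A$ for infinitely many $k$.*

*Proof* Fix $N\ge1$, and let $\tau\le\infty$ be the first $k\ge N$ with $Z_k\in A$. Since $\{\tau\ge k\}\in\mathcal H_{k-1}$,

$$E\Big[\sum_{k\ge N}1_{\{\tau\ge k\}}\,p_k\Big]=\sum_{k\ge N}P(\tau=k)\le1.$$

On $\{\tau=\infty\}$ the sum in brackets is almost surely infinite. Hence $P(\tau=\infty)=0$ for every $N$. □

We can now prove [5, Thm. 2].

**Theorem 1** *Assume H1 and H3, and let $(X_k^*)$ be generated by Algorithm 1. Suppose that, for some indices $k_1<k_2<\cdots$, each $X^*_{k_j}$ has a conditional density $g_j$ given $\mathcal H_{k_j-1}$, and that almost surely*

$$G:=\inf_{j\ge1}g_j>0\quad\mu\text{-almost everywhere on }\mathcal D.\tag{4}$$

*Then, with probability one:*

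*(i) $f^*$ is an accumulation point of $(f(X_k^*))$;*

*(ii) if $\mathcal K_a$ is finite, then $f(X_k^*)\to f^*$;*

*(iii) if $\mathcal K_a$ is finite, then $X_k^*\to x^*$.*

*Proof* Let $A\subset\mathcal D$ be a Borel set with $\mu(A)>0$. Almost surely, for all $j$,

$$P(X^*_{k_j}\in A\mid\mathcal H_{k_j-1})\ge\int_AG\,d\mu>0.$$

The lower bound does not depend on $j$, so Lemma 1 shows that $(X_k^*)$ almost surely visits $A$ infinitely often. The same holds for any Lebesgue set of positive measure in $\mathcal D$, since it contains such a Borel set.

Let $t$ be a median of $\varphi$ on $\mathcal D$, so that the subsets $\{\varphi\le t\}$ and $\{\varphi\ge t\}$ of $\mathcal D$ both have measure at least $\mu(\mathcal D)/2>0$. With probability one, $(X_k^*)$ visits each of the countably many sets

$$\{\varphi\le t\},\qquad\{\varphi\ge t\},\qquad B(x^*,1/m)\cap\mathcal D\quad(m\ge1)$$

infinitely often. Fix such an outcome.

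(i) A subsequence of $(X_k^*)$ converges to $x^*$, and $f$ is continuous there.

(ii) If $\mathcal K_a$ is finite, then $(f(X_k^*))$ is eventually non-increasing, so it converges to its accumulation point $f^*$.

(iii) If $\mathcal K_a$ is finite, then by (3), from some iteration on, every change of $X_k^*$ strictly decreases $\varphi$. Since $\varphi(X_k^*)\le t$ and $\varphi(X_k^*)\ge t$ both occur infinitely often, $\varphi(X_k^*)=t$ for all large $k$. Hence $(X_k^*)$ is eventually constant, and the constant is its accumulation point $x^*$. □

The function $G$ may depend on the outcome. The proof uses neither H2, nor a lower bound on $f$, nor the uniqueness of $x^*$.

**Remark 1** The printed item (iii) of [5, Thm. 2] mentions only the uniqueness of $x^*$. Its proof, however, starts from equation (16) of [5], which is obtained for finite $\mathcal K_a$. We have therefore read it as a continuation of item (ii), and Theorem 1 contains that statement. If item (iii) is read without the condition on $\mathcal K_a$, it is false, as Example 1 shows.

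**Remark 2** Apply the first paragraph of the proof to a countable base of $\mathcal D$. It shows that, under (4), almost surely every point of $\mathcal D$ is an accumulation point of $(X_k^*)$. By (iii), $\mathcal K_a$ is then almost surely infinite. Thus items (ii) and (iii), here and in [5], concern an event of probability zero. The cause is that (4) is imposed on the best points, which are supposed to settle down, instead of on the points being tried.

## 3 The algorithm with trial points

We now place the sampling hypothesis on the trial points. Lemma 1 and inequality (3) remain the tools.

### 3.1 Description of the algorithm

**Algorithm 2 - FbSA with trial points**

Run Algorithm 1 with Step 2 replaced by the following step.

2′. Generate an $\mathcal H_k$-measurable trial point $Y_k\in\mathcal D$. If it is not forbidden, set $X_k=Y_k$. Otherwise, either choose any non-forbidden $X_k\in\mathcal D$, or end the iteration as unsuccessful, with $F_k=F_{k-1}$ and $X_k^*=X^*_{k-1}$.

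Algorithm 1 is the case $Y_k=X_k$. The surrogate-assisted method FbSA-RBF [5, Alg. 2] is also of this form.

In both Algorithms 1 and 2, every point of $F_k$ is infeasible, as noted in [5]. Indeed, if $h(X^*_{k-1})=0$, then $X_k\notin R(X^*_{k-1})$ forces $f(X_k)\le\varphi(X_k)<f(X^*_{k-1})$, so the filter does not change.

### 3.2 Convergence analysis

The next lemma is a version of the feasibility theorem [4, Thm. 2.3]. We derive it from (3).

**Lemma 2** *Let $f$ and $h$ be bounded on $\mathcal D$. In every run of Algorithm 2 with infinitely many successful iterations, $h(X_k^*)\to0$.*

*Proof* Let $z_1,z_2,\dots$ be the points produced by the successful iterations. Suppose that $K=\{i:h(z_i)\ge\delta\}$ is infinite for some $\delta>0$. Put $a=\liminf_{i\in K}f(z_i)$, and choose an infinite $K'\subset K$ along which $(f(z_i),h(z_i))\to(a,b)$ for some $b\ge\delta$.

For $i\in K'$, let $l$ be the next element of $K'$. Let $m$ be the first index in $\{i,\dots,l-1\}$ with $f(z_{m+1})>f(z_m)$, or $m=l-1$ if there is none. When $z_l$ was accepted, $z_m$ was either the best point or a member of the filter, so $z_l\notin R(z_m)$. The steps from $z_i$ to $z_m$ do not increase $f$, so by (3),

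$$f(z_m)\le f(z_i)\quad\text{and}\quad\varphi(z_m)\le\varphi(z_i).$$

Let $i\to\infty$ in $K'$. Since $\varphi(z_l)-f(z_i)\to\alpha b>0$, eventually $\varphi(z_l)>f(z_m)$. Then $z_l\notin R(z_m)$ gives $h(z_m)>h(z_l)/(1-\alpha)$. In particular $m\in K$, so $\liminf f(z_m)\ge a$. Therefore

$$a+\frac{\alpha b}{1-\alpha}\le\liminf\varphi(z_m)\le\lim\varphi(z_i)=a+\alpha b,$$

which is impossible. □

The following theorem is close in spirit to the results of [7], which also rest on sampling nearly feasible, nearly optimal points.

**Theorem 2** *Assume H1 and H2, and let $f$ and $h$ be bounded and lower semicontinuous on $\mathcal D$. Suppose that the trial points of Algorithm 2 satisfy*

$$\sum_kP(Y_k\in A\mid\mathcal H_{k-1})=\infty\quad\text{almost surely}\tag{5}$$

*for each Borel set $A\subset\mathcal D$ with $\mu(A)>0$. Then, with probability one:*

*(i) $h(X_k^*)\to0$ and $\liminf f(X_k^*)=f^*$;*

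*(ii) if $\mathcal K_a$ is finite, then $f(X_k^*)\to f^*$;*

*(iii) if $\mathcal K_a$ is finite and $x^*$ is the only global minimizer, then $X_k^*\to x^*$.*

*Proof* Write $T_\varepsilon=T_{\varepsilon,\varepsilon}$. By H2 and Lemma 1, almost surely $(Y_k)$ visits every $T_{1/m}$, and hence every $T_\varepsilon$, infinitely often. Fix such an outcome. We claim that $(X_k^*)$ does the same.

Suppose instead that $X_k^*\notin T_\varepsilon$ for all $k\ge N$. Since $F_N$ is a finite set of infeasible points, we may decrease $\varepsilon$ so that $\varepsilon<\varepsilon_h$ and $h>\varepsilon$ on $F_N$. Then, for $k>N$, every $z\in\bar F_{k-1}$ satisfies

$$h(z)>\varepsilon\quad\text{or}\quad f(z)\ge f^*+\varepsilon.$$

Choose $k>N$ with $Y_k\in T_{(1-\alpha)\varepsilon}$. Then

$$h(Y_k)\le(1-\alpha)\varepsilon\quad\text{and}\quad\varphi(Y_k)<f^*+(1-\alpha^2)\varepsilon,$$

so $Y_k$ is not forbidden. As $h(Y_k)<\varepsilon_h$, the iteration is successful and $X_k^*=Y_k\in T_\varepsilon$. This contradiction proves the claim.

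(i) The claim gives $\liminf f(X_k^*)\le f^*$ and $\liminf h(X_k^*)=0$. Either $(X_k^*)$ is eventually constant or Lemma 2 applies, and in both cases $h(X_k^*)\to0$. By lower semicontinuity, the limit $\bar x$ of any convergent subsequence $(X^*_{r_j})$ is feasible, and

$$f^*\le f(\bar x)\le\liminf_j f(X^*_{r_j}).\tag{6}$$

Since $\mathcal D$ is compact, it follows that $\liminf f(X_k^*)\ge f^*$.

(ii) The sequence $(f(X_k^*))$ is eventually non-increasing, so it converges to its lower limit.

(iii) By (ii) and (6), every accumulation point of $(X_k^*)$ is a global minimizer and so equals $x^*$. Compactness gives convergence. □

Condition (5) holds whenever a subsequence of $(Y_k)$ has conditional densities satisfying (4). It is compatible with finite $\mathcal K_a$. For example, take independent uniform trial points and $h\equiv0$, so that $\mathcal K_a=\emptyset$.

Finally, consider FbSA-RBF, where a surrogate model selects $Y_k$ from $n_t$ candidates. To form a candidate, each coordinate of $X^*_{k-1}$ is chosen with probability $P_k$, and one coordinate is forced if none is chosen. The chosen coordinates receive centered normal perturbations, and the result is projected onto $\mathcal D$. We take all these draws to be independent given the past. The update rule in [5] keeps the standard deviations in a fixed compact subset of $(0,\infty)$.

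**Corollary 1** *Assume H1 and H2, and let $f$ and $h$ be bounded and lower semicontinuous on $\mathcal D$. If $P_k\ge\bar p>0$ for all $k$, then the conclusions of Theorem 2 hold for FbSA-RBF.*

*Proof* The densities of the $n$-dimensional normal perturbations are bounded below on the compact set $\mathcal D-\mathcal D$ by a constant $\gamma>0$. The projection fixes the points of $\mathcal D$. Hence each candidate lies in a given Borel set $A\subset\mathcal D$ with conditional probability at least $\bar p^{\,n}\gamma\mu(A)$. If all candidates lie in $A$, so does $Y_k$. Thus

$$P(Y_k\in A\mid\mathcal H_{k-1})\ge\big(\bar p^{\,n}\gamma\,\mu(A)\big)^{n_t},$$

which gives (5). □

This is [5, Thm. 4], read as in Remark 1, under the additional boundedness and semicontinuity assumptions.

## 4 Examples

In both examples $\mathcal D=[0,1]$ and $f(x)=x$. There is one constraint $c(x)\le0$, where $c$ is nonnegative and $h=c$.

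**Example 1** *Uniqueness of $x^*$ cannot replace finiteness of $\mathcal K_a$ in Theorem 1(iii).* Let $S=\{1/m:m\ge1\}$, and let $h(x)=x$ on $S$ and $h(x)=0$ elsewhere. The unique minimizer is $x^*=0$. Hypotheses H1–H3 hold, and so does (2).

Let $X_0,X_2,X_4,\dots$ be independent and uniform on $(0,1]\setminus S$. For odd $k$, let $X_k$ be the largest point of $S$ that is smaller than $\varepsilon_h$ and smaller than $(1-\alpha)X_i$ for all $i<k$.

Since $h(X_k)<\varepsilon_h$, Step 4 always gives $X_k^*=X_k$. For odd $k$, we have $\varphi(X_k)=(1+\alpha)X_k<f(X_i)$ for all $i<k$, so $X_k$ is not forbidden. For even $k\ge2$, the point $X_k$ is feasible while all points of $\bar F_{k-1}$ are infeasible, so again $X_k$ is not forbidden.

This is therefore a run of Algorithm 1, and (4) holds with $k_j=2j$ and $G=1$. However, $(X_k^*)$ almost surely diverges.

**Example 2** *Lower semicontinuity cannot be omitted from Theorem 2.* Let $h(x)=x$ on $(0,1)$, with $h(0)=1$ and $h(1)=0$. Then $x^*=1$, $f^*=1$, and H1–H3 hold.

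Run Algorithm 2 with $X_0,Y_1,Y_2,\dots$ independent and uniform on $(0,1)$, discarding forbidden trial points. The run coincides with the run for $h(x)=x$ on all of $[0,1]$, for which Theorem 2(i) gives $X_k^*\to0$ almost surely. Hence $f(X_k^*)\to0\ne f^*$.

## 5 Conclusions

The main theorem on the FbSA follows from two facts. Under its density hypothesis, the best points almost surely return infinitely often to any given set of positive measure. Once the filter stops being updated, every move of the best point strictly decreases $f+\alpha h$.

The same facts show that the density hypothesis almost surely rules out finitely many filter updates, a condition without which the last assertion of the theorem is false. Under H1 and H2, with $f$ and $h$ bounded and lower semicontinuous, a sampling hypothesis on the trial points gives a nondegenerate theorem. It covers FbSA-RBF when the perturbation probabilities are bounded away from zero.

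## References

1. C. M. Chin and R. Fletcher. On the global convergence of an SLP-filter algorithm that takes EQP steps. *Math. Program.*, 96(1):161–177, 2003.
2. R. Durrett. *Probability: Theory and Examples*, 5th edition. Cambridge University Press, 2019.
3. R. Fletcher and S. Leyffer. Nonlinear programming without a penalty function. *Math. Program.*, 91:239–269, 2002.
4. E. W. Karas, A. P. Oening, and A. A. Ribeiro. Global convergence of slanting filter methods for nonlinear programming. *Appl. Math. Comput.*, 200:486–500, 2008.
5. M. J. F. G. Macêdo, E. W. Karas, M. F. P. Costa, and A. M. A. C. Rocha. Filter-based stochastic algorithm for global optimization. *J. Global Optim.*, 77:777–805, 2020.
6. J. Noonan and A. Zhigljavsky. Improving exploration strategies in large dimensions and rate of convergence of global random search algorithms. arXiv:2208.11542, 2022.
7. C. J. Price, M. Reale, and B. L. Robertson. Stochastic filter methods for generally constrained global optimization. *J. Global Optim.*, 65(3):441–456, 2016.
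8. R. G. Regis. Convergence guarantees for generalized adaptive stochastic search methods for continuous global optimization. *Eur. J. Oper. Res.*, 207:1187–1202, 2010.
9. F. J. Solis and R. J.-B. Wets. Minimization by random search techniques. *Math. Oper. Res.*, 6(1):19–30, 1981.
10. Z. Zhou and J. C. Spall. Blind random search with noisy measurements: almost sure convergence and convergence rates. arXiv:2610.33302, 2026.
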